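# The Exact Minimax Error of Joint-Sparse Transfer Learning with Many Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A row-sparse regression matrix with $p$ predictors and $K$ responses is to be estimated in a small target domain with the help of $L$ related sources. Lim and Kolar (2026) bounded the error of this problem up to constants, with different estimators matching their lower bound at different source–target radii. We determine the minimax error up to a factor $1+o(1)$ when $K/\log(Lp)\to\infty$. It is the largest generalized least squares variance in an explicit family of random-effects models. The designs may be correlated and may differ across domains. For isotropic designs we obtain a closed form, valid at every radius. We also give a polynomial-time estimator that uses neither the sparsity nor the radius. For every $K$ it attains the smallest of the fused, debiased and target-only rates. For large $K$ it reduces the cost of estimating the contrasts by a factor $(\log p/K)^{1/4}$. The constant remains open when very many anisotropic sources all lie extremely close to the target.

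## 1. Introduction

In single-cell studies, dozens of protein measurements are regressed on the same genes, and few genes are expected to matter. A rare cell type supplies little data for this regression. Abundant cell types supply much more, but their coefficients and covariate distributions are different. How much can such sources reduce the error in the target?

Lim and Kolar (2026) formalized this question. The target coefficient matrix has at most $s$ nonzero rows, and the source–target contrasts are measured by the sum of their row norms. There are $n_T$ target observations, $n_S$ observations per source, and $N$ in total. Write $\psi_K=1+\log p/K$. Let $\eta_1$ be the average size of the contrasts and $\eta_D$ the size of their average, both divided by $\sqrt K$. Their Theorems 1 and 2 bound the squared error per response of a fused and a debiased estimator by constant multiples of

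$$
\frac{s\psi_K}{N}+\eta_1\sqrt{\frac{\psi_K}{n_S}}+\eta_D^2
\qquad\text{and}\qquad
\frac{s\psi_K}{N}+\eta_1\sqrt{\frac{\psi_K}{n_T}}. \tag{1}
$$

Their Theorem 3 concerns standard Gaussian designs, $s\le p/8$, and contrasts of normalized size at most $\eta$. At unit noise level it gives a lower bound of order

$$
\frac{s\omega_{s,K}}{N}+\Big(\eta^2\wedge\eta\sqrt{\frac{\omega_{s,K}}{n_T}}\wedge\frac{s\omega_{s,K}}{n_T}\Big),
\qquad \omega_{s,K}=1+\frac{\log(ep/s)}{K}. \tag{2}
$$

When $\psi_K\asymp\omega_{s,K}$, the fused bound matches (2) at small radii if $L\lesssim s$, and the debiased bound matches it at intermediate radii. Large radii require a projection that uses $s$.

There are two difficulties in going from these orders to the exact error. First, a group penalty suppresses rows whose norm is comparable to the noise, and such rows are the least favorable ones. Second, with correlated and unequal designs the problem does not separate over rows or sources.

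Our approach uses the fact that the length of a row in $\mathbb R^K$ can be learned much more accurately than the row itself. We estimate the row lengths of the target and of every contrast. We then apply the linear rule that is minimax among coefficient matrices with those lengths.

### 1.1. Contributions

The main result, Theorem 4, identifies the minimax error with the variance $V(s,h)$ defined in (4), where $h=\sqrt K\eta$ is the contrast radius. For the Gaussian model behind (2), suppose that $s\to\infty$, $s\log p+\log L=o(n_T)$ and $\log(Lp)=o(K)$. Then, for every sequence of radii, the minimax error is asymptotic to

$$
V_\circ(s,h)=\frac{\sigma^2s}{N}+\sigma^2\Big(\frac1{n_T}-\frac1N\Big)\max_{q\in\{1,\dots,s\}}\frac{qH^2}{q^2+H^2},
\qquad H^2=\frac{h^2\,n_T(N-n_T)}{\sigma^2KN}. \tag{3}
$$

For general well-conditioned designs, $V(s,h)$ is exact at every radius if $L=o(s\sqrt{K/\log(Lp)})$. Without that restriction on $L$, it is exact outside a vanishing part of the small-radius regime.

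The second result, Theorem 1, improves the rates (1) and holds for every $K$. One estimator attains both rates and the target-only rate, so it matches (2) at all radii without the condition $L\lesssim s$. Its target correction is charged to $\eta_D$ instead of $\eta_1$. For $K\ge\log p$, the term $\eta_1/\sqrt{n_S}$ is multiplied by $(\log p/K)^{1/4}$, up to a second-order remainder. Theorem 2 shows that the same construction attains the exact constant adaptively, except possibly at the smallest radii.

We assume a known common noise level, as in the model behind (2). We also assume $s\log p\le cn_T$. Lim and Kolar need this for their projection, but not for their fused bound.

### 1.2. Related work

Rates for scalar sparse transfer are due to Li, Cai and Li (2022) and Tian and Feng (2023). Li et al. (2024) and He et al. (2024, 2026) treat heterogeneous designs. Fitting the sources jointly and then correcting on the target follows this literature. Zhao, Kolar and Lv (2026) study multi-output transfer under spectral similarity. These works determine errors up to constants or logarithms.

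The closest exact result is that of Blanchard, Fermanian and Marienwald (2024). They estimate one high-dimensional mean with the help of neighboring means, exploiting that distances are easier to learn than vectors. We take this principle from them, and for $s=1$ formula (3) reduces to their oracle risk. The present problem adds an unknown support, a radius shared among rows, and designs that couple the rows. Chakraborty and Maity (2026) show that adaptation to source-specific radii can be impossible. Our adaptation is to a common radius.

Matching a linear rule with a Gaussian prior goes back to Pinsker (1980). Juditsky and Nemirovski (2018) design linear rules by semidefinite programming. Our screening step adapts iterative hard thresholding with an enlarged support (Blumensath and Davies, 2009; Jain, Tewari and Kar, 2014). We split the data by adding noise, as in Rasines and Young (2023).

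### 1.3. Organization and notation

Section 2 defines the model and the benchmark $V$. Section 3 constructs the estimator, Section 4 states the results, and Section 5 discusses what remains open. All proofs are in the Appendices.

**Notation.** For matrices with $K$ columns, including single rows, put

$$
\langle A,A'\rangle=K^{-1}\operatorname{tr}(A^\top A'),\qquad |A|=K^{-1/2}\|A\|_F,\qquad |A|_1=\sum_j|A_j|,
$$

where $A_j$ is row $j$. The Euclidean and operator norms are both written $\|\cdot\|$. We write $\#F$ for cardinality and $X^+$ for the pseudoinverse. For a design, $X_F$ is the column submatrix. For coefficients, $A_F$ is $A$ with the rows outside $F$ set to zero. Objects indexed by a subset of $[p]=\{1,\dots,p\}$ are padded with zeros when needed. A bar, or the symbol $\operatorname{av}$, denotes the average over $\ell=1,\dots,L$.

## 2. Model and problem setup

We observe

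$$
Y^\ell=X^\ell B^\ell+E^\ell,\qquad X^\ell\in\mathbb R^{n_\ell\times p},\quad B^\ell\in\mathbb R^{p\times K},\quad \ell=0,\dots,L.
$$

The errors have independent $\mathcal N(0,\sigma^2)$ entries. The sample sizes are $n_0=n_T$ and $n_1=\dots=n_L=n_S\ge n_T$. Put $N_S=Ln_S$ and $N=n_T+N_S$. Except in Corollary 1, all statements are conditional on the designs.

With $\Delta^\ell=B^\ell-B^0$ and $1\le s\le p$, the parameter class is

$$
\Theta(s,h)=\Big\{(B^0,\dots,B^L):\ B^0\text{ has at most }s\text{ nonzero rows},\ \max_\ell\sum_j\|\Delta^\ell_j\|\le h\Big\}.
$$

The loss is $|\widehat B-B^0|^2$. Heterogeneity is measured by

$$
\eta=h/\sqrt K,\qquad \eta_D=|\bar\Delta|_1,\qquad \eta_1=\operatorname{av}|\Delta^\ell|_1,\qquad \eta_2^2=\operatorname{av}|\Delta^\ell|_1^2.
$$

Thus $\eta_D\le\eta_1\le\eta_2\le\eta$ on $\Theta(s,h)$. The quantities $\bar h$ and $\epsilon_D$ of Lim and Kolar equal $\sqrt K\eta_1$ and $\sqrt K\eta_D$, multiplied by $N_S/N\in[1/2,1)$.

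Let $X$ and $Y$ be the stacked designs and responses, and let $M=\mathbb EY$. Define $\mathcal X\in\mathbb R^{N\times Lp}$ by $\mathcal X(\delta^1,\dots,\delta^L)=(0,X^1\delta^1,\dots,X^L\delta^L)$. Consider one response whose target coefficient is supported on a known set $S$. If the contrasts are centered random vectors with joint covariance $\Gamma$, generalized least squares has total variance

$$
v(S,\Gamma)=\operatorname{tr}\Big[\big\{X_S^\top(\sigma^2I_N+\mathcal X\Gamma\mathcal X^\top)^{-1}X_S\big\}^{-1}\Big].
$$

Our benchmark is

$$
V=V(s,h)=\max\Big\{v(S,\Gamma):\ \#S\le s,\ \Gamma\succeq0,\ \sum_j\Gamma_{\ell j,\ell j}^{1/2}\le\eta\text{ for all }\ell\in[L]\Big\}. \tag{4}
$$

## 3. Norm-Calibrated Transfer

The estimator, Norm-Calibrated Transfer (NCT), uses $\sigma$ and the design constants $\kappa,m_T,m_S$ of Assumption 1 below. It also takes a failure probability $\alpha\in(0,1)$ and a fraction $\epsilon\in(0,1/2]$. Set

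$$
\Lambda=\log\frac{64Lp}{\alpha},\qquad
\xi=\frac1\epsilon\Big(\sqrt{\frac\Lambda K}+\frac\Lambda K\Big),\qquad
\psi=1+\xi,\qquad \tau=\sigma\sqrt{\frac{\xi}{n_T}},
$$

and let $\kappa_1=3\kappa$, $b_T=\lfloor m_T/6\rfloor$ and $b_S=\lfloor m_S/6\rfloor$.

**Copies and readings.** Let $\pi_0=1-\epsilon$ and $\pi_i=\epsilon/\{i(i+1)\}$ for $i\ge1$. These weights sum to one. With independent standard Gaussian matrices $E_i$, put

$$
Y^{(i)}=Y+\sigma\Big(\pi_i^{-1/2}E_i-\sum_{k\ge0}\pi_k^{1/2}E_k\Big).
$$

A covariance calculation shows that these copies are independent, with mean $M$ and entrywise variance $\sigma^2/\pi_i$. For $a\in\mathbb R^N$, the *reading* of the row $a^\top M$ from copy $i\ge1$ is

$$
\mathsf r_i(a)=\Big[\big(|a^\top Y^{(i)}|^2-\sigma^2\|a\|^2/\pi_i\big)_+^{1/2}-6\sigma i^{3/2}\sqrt\xi\,\|a\|\Big]_+ .
$$

It is a lower confidence bound for $|a^\top M|$.

**Screening.** A screening run takes a matrix $P$ with $\|P\|\le1$ and a dictionary $\Phi$. The columns of $\Phi$ are divided into blocks, and block $g$ has a budget $b_g$. Put

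$$
J=\Big\lceil\kappa_1^4\log\Big\{\sqrt N\Big(5+\frac{|Y^{(3)}|}{\sigma\sqrt\xi}\Big)\Big\}\Big\rceil .
$$

Start from $\mathcal A_0=0$. For $\nu=1,\dots,J$, form

$$
\mathcal A'_\nu=\mathcal A_{\nu-1}+\kappa_1^{-1}\Phi^\top(P-\Phi\mathcal A_{\nu-1}).
$$

Read the rows of $\mathcal A'_\nu M$, and let $T^{(\nu)}$ contain the $b_g$ rows with the largest readings in each block. Set $\mathcal A_\nu=(\mathcal A'_\nu)_{T^{(\nu)}}$. The output is $T^{(J)}$. Here and below, all rows are selected if fewer are available than requested.

We make two runs.

1. The *source run* uses copy $2(J-\nu)+4$ at step $\nu$. The matrix $P$ keeps the source rows and appends $p$ zero rows. The dictionary is defined by
$$
\Phi(\sqrt{N_S}\,w,\sqrt{n_S}\,d^1,\dots,\sqrt{n_S}\,d^L)=\big(X^1(w+d^1),\dots,X^L(w+d^L),\sqrt{N_S}\,\bar d\,\big).
$$
The budgets are $b_T$ for $w$ and $b_S$ for each $d^\ell$. The output is a collection $T_*,T_1,\dots,T_L\subseteq[p]$.

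2. The *target run* uses copy $2(J-\nu)+5$. Let $\Pi$ project orthogonally to the columns of $X^0_{T_*}$. Take $PY=\Pi Y^0$ and $\Phi=n_T^{-1/2}\Pi X^0_{T_*^c}$, with one block of budget $b_T$. The output is $T_0$.

Put $U=U_0=T_*\cup T_0$ and $U_\ell=U\cup T_\ell$. Let $Z^\ell$ be the least squares fit on $U_\ell$ in domain $\ell$, computed from copy $0$. Its conditional mean is $\mu^\ell=(X^\ell_{U_\ell})^+X^\ell B^\ell$.

**Row profiles.** Use copy $2$. For $j\in U$, let $\hat u^T_j$, $\hat u^S_j$ and $\hat w_j$ be the readings of $\mu^0_j$, $\bar\mu_j$ and $\bar\mu_j-\mu^0_j$. Set $\hat u_j=\hat u^S_j$ if $\hat w_j\le\tau$, and $\hat u_j=\hat u^T_j$ otherwise. For $j\in U_\ell$, let $\hat t_{\ell j}$ be the reading of $\mu^\ell_j-\mu^0_j$. All other entries are zero.

**Candidates.** A *linear rule* is a tuple $A=(A_0,\dots,A_L)$ of $p\times p$ matrices, and it reports $\sum_\ell A_\ell Z^\ell$. Define

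$$
\operatorname{st}(A)=\big\|[A_0,\sqrt LA_1,\dots,\sqrt LA_L]\big\|,\qquad
\mathcal R(A;u,t)=\sup\mathbb E\Big\|\sum_{\ell=0}^LA_\ell(\beta+\delta^\ell+\zeta^\ell)-\beta\Big\|^2 .
$$

Here $\delta^0=0$, and the vectors $\zeta^\ell\sim\mathcal N(0,\sigma^2(X_{U_\ell}^{\ell\top}X^\ell_{U_\ell})^{-1})$ are independent. The supremum is over random vectors $(\beta,\delta)$, independent of $\zeta$, with $\mathbb E\beta_j^2\le u_j^2$ and $\mathbb E(\delta_j^\ell)^2\le t_{\ell j}^2$. There are three candidates.

- $\widehat B_1$ vanishes outside $U$. Its row $j\in U$ is $0$, $\bar Z_j$ or $Z^0_j$, according to which of $\hat u_j$, $\hat w_j+\sigma\sqrt{\psi/N}$ and $\sigma\sqrt{\psi/n_T}$ is smallest.
- $\widehat B_2$ uses a rule minimizing $\mathcal R(A;\hat u,\hat t)$ subject to $\operatorname{st}(A)\le\kappa\epsilon^{-3}$.
- $\widehat B_3$ uses a rule minimizing $\mathcal R(A;\hat u^T,0)$ subject to $A_1=\dots=A_L=0$ and $\operatorname{st}(A)\le\kappa$.

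**Selection.** Let $Z'$ be the target least squares fit on $U$ from copy $1$. Begin with $\widehat B_1$, and compare the current choice first with $\widehat B_2$ and then with $\widehat B_3$. A new candidate $B''$ replaces the current choice $B'$ if

$$
|B'-Z'|^2-|B''-Z'|^2>4\sqrt\kappa\,\tau\,|B'-B''|.
$$

The final choice is the NCT estimator $\widehat B$.

### 3.1. Computation

Let $Q_A$ be the matrix that maps $(\beta,\delta^1/\sqrt L,\dots,\delta^L/\sqrt L)$ to $\sum_\ell A_\ell(\beta+\delta^\ell)-\beta$. Let $\mathsf D=\operatorname{diag}(u,t_1/\sqrt L,\dots,t_L/\sqrt L)$. The admissible second-moment matrices are $\mathsf D\mathsf C\mathsf D$ with $\mathsf C\succeq0$ and $\mathsf C_{ii}\le1$. Hence

$$
\mathcal R(A;u,t)=\sum_\ell\mathbb E\|A_\ell\zeta^\ell\|^2+\max_{\mathsf C\succeq0,\ \mathsf C_{ii}\le1}\|Q_A\mathsf D\mathsf C^{1/2}\|_F^2 . \tag{5}
$$

By duality, the maximum equals $\min\{\sum_i\lambda_i:\mathsf DQ_A^\top Q_A\mathsf D\preceq\operatorname{diag}(\lambda)\}$. Both minimizations over $A$ are therefore semidefinite programs of polynomial size, and we analyze their exact solutions. Screening takes $2J$ matrix iterations, where $J$ is logarithmic in the size of the data. Only finitely many copies are used, and they can be drawn sequentially from their conditional Gaussian laws.

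### 3.2. Hyperparameter selection

No step uses $s$ or any measure of heterogeneity. The value $\epsilon=1/2$ gives the optimal order. For the exact constant, $\epsilon$ tends to zero slowly, so that copy $0$ retains almost all of the information.

## 4. Estimation error bounds and the exact minimax error

### 4.1. Technical conditions

**Assumption 1 (Sparse eigenvalues).** There are $\kappa\ge1$ and integers $m_T\le m_S$ such that

$$
\kappa^{-1}n_\ell\|x\|^2\le\|X^\ell x\|^2\le\kappa n_\ell\|x\|^2
$$

for all $m_T$-sparse $x$ when $\ell=0$, and for all $m_S$-sparse $x$ when $\ell\ge1$.

The sub-Gaussian designs of Lim and Kolar satisfy this assumption. An $n\times m$ matrix with independent, centered, isotropic sub-Gaussian rows has all singular values in $\sqrt n\pm C(\sqrt m+y)$ with probability at least $1-2e^{-y^2}$ (Vershynin, 2018, Theorem 4.6.1). Whiten each column submatrix and take a union bound over supports and domains. If the covariance eigenvalues lie in $[1/C_X,C_X]$, this gives $\kappa=2C_X$, $m_T\asymp n_T/\log(ep)$ and $m_S\asymp n_S/\log(ep)$, with probability at least $1-2(L+1)e^{-cn_T}$. No similarity between the covariances is needed.

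From now on, $c$ and $C$ are positive constants that depend only on an upper bound for $\kappa$.

### 4.2. Upper bound for any number of responses

**Theorem 1 (Adaptive rate).** Suppose that Assumption 1 holds and that $B^0$ has at most $s\le cm_T$ nonzero rows. For arbitrary source coefficients, with probability at least $1-\alpha$,

$$
|\widehat B-B^0|^2\le C\min\Big\{\frac{\sigma^2s\psi}{N}+\Big(\eta_D^2\wedge\sigma\eta_D\sqrt{\frac{\psi}{n_T}}\Big)+\Big(\eta_2^2\wedge\sigma\eta_1\sqrt{\frac{\xi}{n_S}}\Big)+\frac{\eta_2^2}{m_S},\ \ \frac{\sigma^2s\psi}{n_T}\Big\}. \tag{6}
$$

On $\Theta(s,h)$, for every $h\ge0$, the right side is at most

$$
C\Big\{\frac{\sigma^2s\psi}{N}+\Big(\eta^2\wedge\sigma\eta\sqrt{\frac\psi{n_T}}\wedge\frac{\sigma^2s\psi}{n_T}\Big)\Big\}. \tag{7}
$$

**Remark 1 (Comparison with the fused and debiased rates).** Fix $\sigma$ and take $\epsilon=1/2$. Use the failure level $\alpha=(L+1)p^{1-a}$ of Lim and Kolar, with $a>8$ fixed. Then $\psi\asymp\psi_K$. Their assumption $L\bar h\log p\lesssim\sqrt{Kn_S}$ gives

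$$
\eta_2^2/m_S\lesssim L\eta_1^2\log p/n_S\lesssim\eta_1/\sqrt{n_S}.
$$

So (6) is at most a constant times each rate in (1). Theorem 1 itself does not need that assumption.

**Remark 2 (A gain in order).** Let $n_S=n_T=n$ and $K\ge\log p$. Suppose that the contrasts cancel and that each has $|\Delta^\ell|_1=\sigma s/\sqrt n$. Both rates in (1) then have the target-only order $\sigma^2s/n$. The bound (6) is at most of order

$$
\frac{\sigma^2s}{n}\Big\{\frac1L+\Big(\frac{\log p}{K}\Big)^{1/4}+\frac{s\log p}{n}\Big\}.
$$

### 4.3. Upper bound with leading constant one

**Theorem 2 (Sharp upper bound).** Suppose that Assumption 1 holds, $\epsilon\le c$, $\xi\le\epsilon^{17}$ and $\epsilon^{-4}\le s\le\epsilon^9m_T$. For every $h\ge0$ and every parameter in $\Theta(s,h)$, with probability at least $1-\alpha$,

$$
|\widehat B-B^0|^2\le(1+C\epsilon)V(s,h)+C\epsilon^{-15}\,\frac{\sigma^2\xi}{n_T}. \tag{8}
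$$

The last term has no factor $s$. It is a small fraction of the cost of estimating a single row from the target. The powers of $\epsilon$ have not been optimized.

### 4.4. A minimax lower bound

**Theorem 3 (Sharp lower bound).** Suppose that any $s$ columns of $X$ are linearly independent. For all $h\ge0$ and $0<\gamma<1/3$,

$$
\inf_{\widetilde B}\sup_{\Theta(s,h)}\mathbb P\big\{|\widetilde B-B^0|^2>(1-3\gamma)V(s,h)\big\}\ge1-(L+1)e^{-K\gamma^2/4}.
$$

The infimum is over all estimators, including randomized ones.

### 4.5. Matching regimes

We first evaluate the benchmark.

**Proposition 1 (Closed form).** Under Assumption 1 with $3s\le m_T$, the quantity $V_\circ$ in (3) satisfies

$$
\kappa^{-1}V_\circ\le V\le\kappa\big(1+\kappa\sqrt{\kappa-1}\big)^2V_\circ .
$$

Moreover, with universal constants,

$$
V_\circ\asymp\frac{\sigma^2s}{N}+\Big(\eta^2\wedge\frac{\sigma\eta}{\sqrt{n_T}}\wedge\frac{\sigma^2s}{n_T}\Big).
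$$

Along a sequence of problems, we call $V$ the *exact minimax error* if, for every fixed $a>0$ other than one,

$$
\inf_{\widetilde B}\sup_{\Theta(s,h)}\mathbb P\big\{|\widetilde B-B^0|^2>aV\big\}\longrightarrow
\begin{cases}1,&a<1,\\0,&a>1.\end{cases}
$$

**Theorem 4 (Exact minimax error).** Consider a sequence of problems satisfying Assumption 1 with bounded $\kappa$, and suppose that

$$
s\to\infty,\qquad s=o(m_T),\qquad \iota:=\sqrt{\log(2Lp)/K}\to0 .
$$

Then $V(s,h)$ is the exact minimax error under any one of the following conditions:

1. $L=o(s/\iota)$;
2. $\kappa\to1$;
3. $\iota\sigma^2/n_T=o(h^2/K)$.

Whenever $\iota\sigma^2/n_T=o(V)$, and in particular under condition 3, NCT attains this error if $\epsilon$ and $\alpha$ tend to zero slowly enough.

Conditions 1 and 2 allow every radius. None of the three restricts $n_S/n_T$.

**Corollary 1 (Gaussian designs).** Let the design rows be independent $\mathcal N(0,I_p)$ vectors, independent of the errors, and let probabilities include the designs. If $s\to\infty$, $s\log p+\log L=o(n_T)$ and $\log(Lp)=o(K)$, then $V_\circ(s,h)$ is the exact minimax error for every sequence $h\ge0$.

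The maximizer $q$ in (3) is the number of rows that carry the least favorable contrast. It equals one for $H\le1$, is close to $H$ for $1\le H\le s$, and equals $s$ for $H\ge s$. If $H\to\infty$ with $H\le s$, then

$$
V_\circ\sim\frac{\sigma^2s}{N}+\frac12\Big(\frac{N_S}{N}\Big)^{3/2}\frac{\sigma h}{\sqrt{Kn_T}} .
$$

**Table 1.** Optimality on $\Theta(s,h)$, under the conditions of each result. The first four rows assume $\psi\asymp\psi_K\asymp\omega_{s,K}$ and use the three regimes of (2).

| Result | Small radius | Intermediate radius | Large radius |
|---|---|---|---|
| Lim–Kolar, fused | order, if $L\lesssim s$ | not established | not established |
| Lim–Kolar, debiased | not established | order | not established |
| Lim–Kolar, projected | as unprojected | as unprojected | order |
| Theorem 1 | order | order | order |
| Theorem 4 | constant, under 1, 2 or 3 | constant | constant |

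## 5. Discussion

With many responses, not knowing the active rows or the row lengths of the contrasts costs nothing to first order in the worst case. The remaining error is that of a Gaussian random-effects model, and covariate shift enters only through (4).

Several questions remain. Theorem 4 does not give the constant when all three of its conditions fail, although Theorems 1 and 3 still give the order. At the smallest radii, the estimator used in its proof knows $s$. The formula cannot extend to $K=o(\log(p/s))$, because (2) then exceeds $V$ in order already at $h=0$. We do not claim that the exponent $1/4$ in Remark 2 is optimal. Finally, the numerical constants in NCT were chosen for the proofs, and we have not studied its finite-sample performance.

# Appendices

Appendix A proves the upper bounds and Appendix B the lower bound. Appendix C evaluates $V$ and does not depend on the other appendices. Appendix D proves Theorem 4 and Corollary 1. By rescaling, we take $\sigma=1$ throughout.

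## Appendix A. Proofs of Theorems 1 and 2

### A.1. Assumptions and notation

Let $c_0=\kappa_1^{-4}/2$, and choose $c$ so that $s\le cm_T$ implies $s\le c_0b_T/2$. Put $W=B^0+\bar\Delta$ and $D^\ell=B^\ell-W$. Then $\bar D=0$ and $|D^\ell|_1\le|\Delta^\ell|_1+\eta_D$. Define

$$
r_S^2=\big(\eta_2^2\wedge\eta_1\sqrt{\xi/n_S}\big)+\frac{\eta_2^2}{m_S},\qquad
r^2=\frac{s\xi}{N}+r_S^2+(\eta_D^2\wedge\eta_D\tau)+\frac{\eta_D^2}{m_T},\qquad
r_0=r\wedge\sqrt s\,\tau .
$$

Let $X^{\rm src}$ be the stacked source design. For a set $S$, write $G_T=X_S^{0\top}X_S^0$ and $G_P=(X^{\rm src}_S)^\top X^{\rm src}_S$. Let $V_T$ and $V_P$ be the maxima of $\operatorname{tr}G_T^{-1}$ and $\operatorname{tr}G_P^{-1}$ over $\#S\le s$.

Let $|A|_*$ be the infimum of $\sum_i|A^{(i)}|$ over decompositions $A=\sum_iA^{(i)}$ into matrices with at most $m_S$ nonzero rows. This norm dominates $|A|$ and does not increase when rows are set to zero. It satisfies $|X^\ell A|\le\sqrt{\kappa n_S}|A|_*$ for $\ell\ge1$.

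Write $A^{>k}$ for $A$ with its $k$ largest rows removed. For $0\le k<m_S$,

$$
|A^{>k}|_*\le2|A|_1/\sqrt{k+1}. \tag{9}
$$

To see this, divide the remaining rows, in decreasing order of norm, into groups of size $k+1$. The first group has norm at most $|A|_1/\sqrt{k+1}$. Each later group has norm at most the $|\cdot|_1$ norm of its predecessor divided by $\sqrt{k+1}$.

Finally, let $(n,m,b)$ be $(n_T,m_T,b_T)$ or $(n_S,m_S,b_S)$. For $x\ge0$, the integer $k=\lfloor(x\sqrt{n/\xi})\wedge(c_0b/2)\rfloor$ satisfies

$$
\frac{k\xi}{n}+\frac{x^2}{k+1}\le C\Big\{\big(x^2\wedge x\sqrt{\xi/n}\big)+\frac{x^2}{m}\Big\}. \tag{10}
$$

### A.2. High-probability ingredients

We use two standard facts about a standard Gaussian vector $g$.

- A $\lambda$-Lipschitz function of $g$ exceeds its mean by more than $\lambda\sqrt{2y}$ with probability at most $e^{-y}$.
- For $a_i\ge0$, the sum $\sum_ia_i(g_i^2-1)$ exceeds $2\|a\|\sqrt y+2\|a\|_\infty y$ with probability at most $e^{-y}$. It falls below $-2\|a\|\sqrt y$ with probability at most $e^{-y}$ (Laurent and Massart, 2000, Lemma 1).

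**Lemma A.1.** With probability at least $1-\alpha$, all of the following hold.

(a) Every reading satisfies $(|a^\top M|-12i^{3/2}\sqrt\xi\|a\|)_+\le\mathsf r_i(a)\le|a^\top M|$.

(b) $|M|\le|Y^{(3)}|+5\sqrt\xi$.

(c) For all $j$, $|Z^0_j-\mu^0_j|\le C\sqrt{\psi/n_T}$ and $|\bar Z_j-\bar\mu_j|\le C\sqrt{\psi/N}$.

(d) For $i=2,3$, let $\widehat A$ be the rule used by $\widehat B_i$. Then
$$
|\widehat B_i-B^0_U|\le\big(\mathbb E_0|\widehat B_i-B^0_U|^2\big)^{1/2}+C\operatorname{st}(\widehat A)\tau,
$$
where $\mathbb E_0$ integrates over copy $0$ only.

(e) Any two candidates satisfy $|\langle B'-B'',Z'-\mu^0\rangle|\le2\sqrt\kappa\,\tau|B'-B''|$.

*Proof.* Condition on copy $3$, which fixes $J$. Each other copy is read at most $4Lp$ times, at vectors determined by copies used earlier.

Fix such a vector $a$. Put $x=|a^\top M|$, $\theta=\|a\|^2/\pi_i$ and $\hat x=(|a^\top Y^{(i)}|^2-\theta)_+^{1/2}$. Apply the two facts with $y=i\Lambda$ to the linear and quadratic noise terms, and put $z=\sqrt{y/K}+y/K$. With probability at least $1-4e^{-i\Lambda}$,

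$$
|\hat x^2-x^2|\le x\sqrt{8\theta z}+2\theta z .
$$

Since $\hat x+x$ dominates both $x$ and $|\hat x-x|$, this implies $|\hat x-x|\le\sqrt{8\theta z}+\sqrt{2\theta z}$. Now $\theta\le2i^2\|a\|^2/\epsilon$ and $z\le i\epsilon\xi$, so $|\hat x-x|\le6i^{3/2}\sqrt\xi\|a\|$. This proves (a), with failure probability at most $16Lp\sum_{i\ge1}e^{-i\Lambda}\le\alpha/2$.

For (b), suppose $M\ne0$. Then $|Y^{(3)}|\ge\langle Y^{(3)},M/|M|\rangle$, and the right side is $\mathcal N(|M|,12/(\epsilon K))$. Part (c) is Gaussian concentration for at most $2p$ rows. For (d), each noise column of the rule has covariance at most $2\kappa\operatorname{st}(\widehat A)^2I/n_T$, and concentration applies again. For (e), the candidates are independent of copy $1$, and the inner product has conditional variance at most $2\kappa|B'-B''|^2/(\epsilon n_TK)$. Taking $y=\Lambda$ in each case, (b)–(e) fail with total probability at most $(2p+9)e^{-\Lambda}\le\alpha/2$. ∎

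The rest of Appendix A takes place on this event.

### A.3. Deterministic inequalities for screening

Call a set of dictionary columns *$q$-admissible* if it has at most $qb_g$ elements in each block $g$.

**Lemma A.2 (One run).** Suppose that $\kappa_1^{-1}\|x\|^2\le\|\Phi x\|^2\le\kappa_1\|x\|^2$ for every $x$ with $3$-admissible support. Let $\theta$ be any matrix with $c_0$-admissible row support $F^*$, and put $R=PM-\Phi\theta$. The output $T$ satisfies

$$
|\theta_{T^c}|\le C\big(\varrho+\sqrt{\xi\,\#F^*}+\sqrt{\xi/N}\big),
\qquad \varrho:=\max_{F\ 2\text{-admissible}}|\Phi_F^\top R|\le\sqrt{\kappa_1}\,|R| .
$$

*Proof.* Every $3$-admissible principal submatrix of $I-\kappa_1^{-1}\Phi^\top\Phi$ has norm at most $\rho=1-\kappa_1^{-2}$. For $1$-admissible $F$, it follows that $\|(\mathcal A_\nu')_F\|\le\rho\|\mathcal A_{\nu-1}\|+\kappa_1^{-1/2}$. By induction, $\mathcal A_\nu$ and every row of $\mathcal A_\nu'$ have norm at most $\kappa_1^{3/2}$. The readings at step $\nu$ therefore underestimate by at most $\lambda_\nu=C(J-\nu+1)^{3/2}\sqrt\xi$.

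Put $x_\nu=|\mathcal A_\nu M-\theta|$, $z=\mathcal A_\nu'M$ and $F=T^{(\nu)}\cup F^*$. We have

$$
z-\theta=(I-\kappa_1^{-1}\Phi^\top\Phi)(\mathcal A_{\nu-1}M-\theta)+\kappa_1^{-1}\Phi^\top R .
$$

Hence $d:=|(z-\theta)_F|\le\rho x_{\nu-1}+\varrho$. Write $d^2=\sum_gd_g^2$ according to blocks.

Suppose that $j\in F^*\setminus T^{(\nu)}$ lies in block $g$. That block contains at least $b_g/2$ selected indices $j'\notin F^*$. Each has $z_{j'}=(z-\theta)_{j'}$ and $|z_j|\le|z_{j'}|+\lambda_\nu$. Thus $|z_j|\le\sqrt{2/b_g}\,d_g+\lambda_\nu$, and

$$
|z_{F^*\setminus T^{(\nu)}}|\le\kappa_1^{-2}d+\lambda_\nu\sqrt{\#F^*}.
$$

Since $\mathcal A_\nu M-\theta=(z-\theta)_F-z_{F^*\setminus T^{(\nu)}}$,

$$
x_\nu\le(1-\kappa_1^{-4})x_{\nu-1}+2\varrho+\lambda_\nu\sqrt{\#F^*}.
$$

The initial error satisfies $x_0\le\kappa_1|\Phi_{F^*}^\top\Phi\theta|\le C(|M|+\varrho)$. Lemma A.1(b) and the choice of $J$ give $(1-\kappa_1^{-4})^J|M|\le\sqrt{\xi/N}$. Iterate the recursion, using $\sum_{i\ge0}(1-\kappa_1^{-4})^i(i+1)^{3/2}\le C$. The claim follows because $|\theta_{T^c}|\le x_J$. ∎

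**Lemma A.3 (Working sets).** For every integer $0\le k_0\le c_0b_T/2$,

$$
|W_{T_*^c}|_*^2+\operatorname{av}|D^\ell_{T_\ell^c}|_*^2+\operatorname{av}|\mu^\ell-B^\ell|^2
\le C\Big\{\frac{(s+k_0)\xi}{N}+\frac{\eta_D^2}{k_0+1}+r_S^2\Big\}. \tag{11}
$$

Moreover, with $e^\ell=\mu^\ell-B^0_U-\Delta^\ell_{U_\ell}$,

$$
|B^0_{U^c}|+|e^0|\le Cr_0,\qquad \operatorname{av}|e^\ell|^2\le Cr^2 . \tag{12}
$$

*Proof.* We begin with the source run. The quantity

$$
\operatorname{av}\|w+d^\ell\|^2+\|\bar d\|^2=\|w+\bar d\|^2+\operatorname{av}\|d^\ell\|^2
$$

is within a factor $3$ of $\|w\|^2+\operatorname{av}\|d^\ell\|^2$. Since $3b_T+3b_S\le m_S$, the source dictionary satisfies the hypothesis of Lemma A.2.

Choose $k_\ell$ by (10), with $x=|D^\ell|_1$ and the source parameters. Apply Lemma A.2 to the matrix $\theta$ with blocks $\sqrt{N_S}(W-\bar\Delta^{>k_0})$ and $\sqrt{n_S}(D^\ell-(D^\ell)^{>k_\ell})$. Its support is $c_0$-admissible and has at most $s+k_0+\sum_{\ell\ge1}k_\ell$ elements. Because $\bar D=0$, the untruncated blocks represent $PM$ exactly. Thus (9) gives

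$$
\frac{|R|^2}{N_S}\le C\Big\{\frac{\eta_D^2}{k_0+1}+\operatorname{av}\frac{|D^\ell|_1^2}{k_\ell+1}\Big\}.
$$

Divide the squared conclusion of Lemma A.2 by $N_S$, and restore the tails using (9). With (10), this bounds the first two terms of (11). For the third, write

$$
\mu^\ell-B^\ell=(X^\ell_{U_\ell})^+X^\ell B^\ell_{U_\ell^c}-B^\ell_{U_\ell^c}.
$$

Its norm is at most $(1+\kappa)(|W_{T_*^c}|_*+|D^\ell_{T_\ell^c}|_*)$. This proves (11). From now on choose $k_0$ by (10), with $x=\eta_D$ and the target parameters. The right side of (11) is then at most $Cr^2$.

In the target run, $n_T\|\Phi x\|^2$ is the minimum of $\|X^0(x+w)\|^2$ over $w$ supported on $T_*$. Since $4b_T\le m_T$, Lemma A.2 applies again. The choice $\theta=\sqrt{n_T}B^0_{T_*^c}$ has $R=0$ and gives $|B^0_{U^c}|\le C\sqrt s\,\tau$.

Alternatively, let $F_0$ index the $k_0$ largest rows of $\bar\Delta$, and take $\theta=\sqrt{n_T}B^0_{F_0\setminus T_*}$. The omitted matrix $(W-\bar\Delta)_{(T_*\cup F_0)^c}$ has at most $s$ nonzero rows. Its norm is at most $Cr$, by (9)–(11). Hence $|R|\le C\sqrt{n_T}\,r$, and Lemma A.2 gives $|B^0_{U^c}|\le Cr$.

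Finally, $|e^0|\le\kappa|B^0_{U^c}|$ and $e^\ell=(\mu^\ell-B^\ell)_{U_\ell}+B^0_{U_\ell\setminus U}$. This proves (12). ∎

Define the true profiles by $u_j=|B^0_j|$ and $w_j=|\bar\Delta_j|$ for $j\in U$, and by $t_{\ell j}=|\Delta^\ell_j|$ for $j\in U_\ell$. Their other entries are zero. Put $g_j=|e^0_j|+|\bar e_j|$, so that $\|g\|\le Cr$.

**Lemma A.4 (Profiles).**

$$
\|\hat u-u\|+\|\hat w-w\|\le Cr,\qquad
\|\hat u^T-u\|\le C\sqrt s\,\tau,\qquad
\operatorname{av}\|\hat t_\ell-t_\ell\|^2\le C(r^2+\eta_1\tau).
$$

*Proof.* Suppose that a row norm is within $d$ of $x\ge0$, and that its reading underestimates it by at most $\lambda$. Since readings are nonnegative, the reading is within $d+(x\wedge\lambda)$ of $x$. Consequently,

$$
\begin{aligned}
|\hat w_j-w_j|&\le g_j+C(w_j\wedge\tau),&
|\hat u_j^S-u_j|&\le g_j+w_j+C(u_j\wedge\sqrt{\xi/N}),\\
|\hat u_j^T-u_j|&\le|e_j^0|+C(u_j\wedge\tau),&
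|\hat t_{\ell j}-t_{\ell j}|&\le|e_j^0|+|e_j^\ell|+C(t_{\ell j}\wedge\tau).
\end{aligned}
$$

If $\hat w_j\le\tau$, then $w_j\le g_j+C\tau$, and so $w_j\le g_j+C(w_j\wedge\tau)$. If $\hat w_j>\tau$, then $\tau\le g_j+(w_j\wedge\tau)$. In both cases,

$$
|\hat u_j-u_j|\le C\{g_j+(w_j\wedge\tau)+(u_j\wedge\sqrt{\xi/N})\}.
$$

Square and sum these bounds. Use (12), the sparsity of $u$, and $\sum_j(x_j\wedge\tau)^2\le\|x\|_1^2\wedge\tau\|x\|_1$. ∎

### A.4. Stable linear rules

The next two lemmas show that the constraint on $\operatorname{st}(A)$ costs little, however large $N/n_T$ is. The first constructs an estimate of the average source coefficient that has nearly the variance of pooled least squares.

Fix $S\subseteq U$ and sets $\mathcal J_1,\dots,\mathcal J_L$ of size at most $k$. For inputs $z^\ell$ supported on $U_\ell$, define

$$
\mathsf F_\ell=G_P^{-1}X_S^{\ell\top}X^\ell_{U_\ell},\qquad
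\Psi(z)=\bar z_S+\sum_{\ell=1}^L\mathsf F_\ell\,(z^\ell-\bar z_S)_{\mathcal J_\ell^c}.
$$

**Lemma A.5 (Efficient averaging).** The vector $\sum_\ell\mathsf F_\ell\zeta^\ell$ has covariance $G_P^{-1}$, and

$$
\|\Psi(z)-\bar z_S\|\le\kappa^2\operatorname{av}\|(z^\ell-\bar z_S)_{\mathcal J_\ell^c}\|,\qquad
\mathbb E\Big\|\Psi(\zeta)-\sum_\ell\mathsf F_\ell\zeta^\ell\Big\|^2\le\frac{Ck}{N}.
$$

The first inequality also holds for matrix inputs in the norm $|\cdot|$.

*Proof.* Since $S\subseteq U_\ell$, the covariance of $\mathsf F_\ell\zeta^\ell$ is $G_P^{-1}X_S^{\ell\top}X_S^\ell G_P^{-1}$. Summing gives the first claim. The first inequality follows from $\|\mathsf F_\ell\|\le\kappa^2/L$.

The matrix $\sum_\ell\mathsf F_\ell$ is the identity on vectors supported on $S$. Therefore

$$
\Psi(\zeta)-\sum_\ell\mathsf F_\ell\zeta^\ell=-\sum_\ell\mathsf F_\ell\zeta^\ell_{\mathcal J_\ell}+\sum_\ell\mathsf F_\ell\bar\zeta_{S\cap\mathcal J_\ell}.
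$$

The first sum has independent centered terms, each with second moment at most $Ck/(L^2n_S)$. The second applies a matrix of Frobenius norm at most $\kappa^2\sqrt k$ to $\bar\zeta$, whose covariance is at most $\kappa I/N_S$. ∎

**Lemma A.6 (Stabilization).** On $\Theta(s,h)$ there are rules $A$ and $A'$ such that

$$
\begin{aligned}
\operatorname{st}(A)&\le\kappa\sqrt{N/n_T},&\mathcal R(A;u,t)&\le V,\\
\operatorname{st}(A')&\le C,&\mathcal R(A';u,t)^{1/2}&\le\sqrt V+C(\eta/\sqrt N)^{1/2}.
\end{aligned}
$$

*Proof.* Let $S$ be the support of $u$. If it is empty, use the zero rule. Otherwise consider

$$
f(\mathsf A,\Gamma)=\operatorname{tr}\{\mathsf A(I+\mathcal X\Gamma\mathcal X^\top)\mathsf A^\top\},\qquad \mathsf AX_S=I .
$$

Let $\Gamma$ range over any compact convex set of matrices feasible in (4). The function $f$ is strongly convex in $\mathsf A$ and affine in $\Gamma$, so it has a saddle point $(\mathsf A^*,\Gamma^*)$. By the Gauss–Markov theorem, $\mathsf A^*$ is generalized least squares for $\Gamma^*$, and its covariance is at most that of target least squares. Hence

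$$
\max_\Gamma f(\mathsf A^*,\Gamma)=v(S,\Gamma^*)\le V,\qquad
\mathsf A^*\mathsf A^{*\top}\preceq G_T^{-1}\preceq\kappa I/n_T . \tag{13}
$$

For the first rule, use the set $\{\Gamma\succeq0:\Gamma_{\ell j,\ell j}\le t_{\ell j}^2\}$. Split $\mathsf A^*$ by domain and put $A_\ell=\mathsf A_\ell^*X^\ell_{U_\ell}$. The noiseless error of this rule is $\mathsf A^*\mathcal X\delta$, and its noise variance is at most $\|\mathsf A^*\|_F^2$. Also $\operatorname{st}(A)\le\|\mathsf A^*\|\sqrt{\kappa N}$. Both claims follow from (13).

For the second rule, use the second-moment matrices of contrasts $\delta^1=\dots=\delta^L$ that are supported on $S$ and have $\mathbb E(\delta_j^1)^2\le\bar t_j^{\,2}$. For the resulting $\mathsf A^*$, put $\mathsf H=\mathsf A_0^*X_S^0$, so that $\|\mathsf H\|\le\kappa$. The source block of $\mathsf A^*$ times $X_S^{\rm src}$ equals $I-\mathsf H$. Projecting the target and source blocks onto the column spaces of $X_S^0$ and $X_S^{\rm src}$ cannot increase their Frobenius norms. So (13) gives

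$$
\operatorname{tr}(\mathsf HG_T^{-1}\mathsf H^\top)+\operatorname{tr}\{(I-\mathsf H)(G_P^{-1}+\Gamma_0)(I-\mathsf H)^\top\}\le V \tag{14}
$$

for every $\Gamma_0\succeq0$ indexed by $S$ with $(\Gamma_0)_{jj}\le\bar t_j^{\,2}$.

Let $k=\lfloor\eta\sqrt N\rfloor$, and let $\mathcal J_\ell$ index the $k$ largest entries of $t_\ell+\bar t_S$. Define $A'$ by

$$
\sum_\ell A_\ell'z^\ell=\mathsf H(X_S^0)^+X_U^0z^0+(I-\mathsf H)\Psi(z^1,\dots,z^L).
$$

Lemma A.5 gives $\operatorname{st}(A')\le C$. For $(\beta,\delta)$ admissible in $\mathcal R(\cdot;u,t)$, the error of this rule is the sum of

$$
\mathsf H(X_S^0)^+X_U^0\zeta^0+(I-\mathsf H)\Big(\bar\delta_S+\sum_\ell\mathsf F_\ell\zeta^\ell\Big)
$$

and

$$
(I-\mathsf H)\Big\{\Psi(\delta)-\bar\delta_S+\Psi(\zeta)-\sum_\ell\mathsf F_\ell\zeta^\ell\Big\}.
$$

Minkowski's inequality gives $\mathbb E\bar\delta_j^2\le\bar t_j^{\,2}$. By (14), the first vector has second moment at most $V$. Next,

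$$
\mathbb E\|(\delta^\ell-\bar\delta_S)_{\mathcal J_\ell^c}\|^2\le\|(t_\ell+\bar t_S)_{\mathcal J_\ell^c}\|^2\le4\eta^2/(k+1).
$$

By Lemma A.5, the second vector has second moment at most $C\{\eta^2/(k+1)+k/N\}\le C\eta/\sqrt N$. ∎

### A.5. The candidates and their selection

**Lemma A.7.**

$$
|\widehat B_1-B^0|^2\le C\big\{s\psi/N+(\eta_D^2\wedge\eta_D\sqrt{\psi/n_T})+r^2\big\}, \tag{15}
$$

$$
|\widehat B_2-B^0|\le\min_{\operatorname{st}(A)\le\kappa\epsilon^{-3}}\Big\{\frac{\mathcal R(A;u,t)}{1-\epsilon}\Big\}^{1/2}+C\epsilon^{-3}(r+\sqrt{\eta_1\tau}+\tau), \tag{16}
$$

$$
|\widehat B_3-B^0|\le\{V_T/(1-\epsilon)\}^{1/2}+C\sqrt s\,\tau, \tag{17}
$$

$$
|\widehat B-B^0|\le\min\big\{|\widehat B_1-B^0|,\ |\widehat B_2-B^0|+C\tau,\ |\widehat B_3-B^0|+C\tau\big\}+Cr_0 . \tag{18}
$$

*Proof.* By Lemma A.1(c), the three options for row $j\in U$ of $\widehat B_1$ have errors at most

$$
u_j,\qquad g_j+w_j+C\sqrt{\psi/N},\qquad g_j+C\sqrt{\psi/n_T}.
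$$

The selected option therefore has error at most

$$
C\Big[\min\{u_j,\ w_j+\sqrt{\psi/N},\ \sqrt{\psi/n_T}\}+g_j+|\hat u_j-u_j|+|\hat w_j-w_j|\Big].
$$

The minimum is at most $\sqrt{\psi/N}\,\mathbf 1\{u_j>0\}+(w_j\wedge\sqrt{\psi/n_T})$. Summing squares and using (12) and Lemma A.4 proves (15).

For (16), note that $\|Q_A\|\le1+\sqrt3\operatorname{st}(A)$. In (5) we also have $\|(\mathsf D-\mathsf D')\mathsf C^{1/2}\|_F\le\|\mathsf D-\mathsf D'\|_F$ for diagonal $\mathsf D,\mathsf D'$. Hence

$$
\big|\mathcal R(A;u,t)^{1/2}-\mathcal R(A;u',t')^{1/2}\big|
\le\{1+\sqrt3\operatorname{st}(A)\}\big(\|u-u'\|^2+\operatorname{av}\|t_\ell-t_\ell'\|^2\big)^{1/2}. \tag{19}
$$

A uniformly chosen column of $(B_U^0,\Delta^1_{U_1},\dots,\Delta^L_{U_L})$ is admissible in $\mathcal R(\cdot;u,t)$. The fitted rule $\widehat A$ is independent of copy $0$, whose noise variance is $1/(1-\epsilon)$. Thus

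$$
\big(\mathbb E_0|\widehat B_2-B_U^0|^2\big)^{1/2}\le\Big\{\frac{\mathcal R(\widehat A;u,t)}{1-\epsilon}\Big\}^{1/2}+\operatorname{st}(\widehat A)\big(|e^0|^2+\operatorname{av}|e^\ell|^2\big)^{1/2}.
$$

Apply (19) to $\widehat A$ and to any competing rule, and use the optimality of $\widehat A$ at $(\hat u,\hat t)$. Lemmas A.1(d), A.3 and A.4 then give (16).

The same argument applies to $\widehat B_3$ and involves only $e^0$ and $\hat u^T$. Compare with $A_0=(X_S^0)^+X_U^0$, where $S$ is the support of $u$. This matrix has norm at most $\kappa$, and its rule has risk at most $V_T$. This proves (17).

For (18), use Lemma A.1(e). When $B''$ replaces $B'$, we have $|B''-\mu^0|\le|B'-\mu^0|$. When it does not,

$$
|B'-\mu^0|^2-|B''-\mu^0|^2\le8\sqrt\kappa\,\tau\,(|B'-\mu^0|+|B''-\mu^0|),
$$

so $|B'-\mu^0|\le|B''-\mu^0|+8\sqrt\kappa\,\tau$. Since $|\mu^0-B^0|\le Cr_0$, (18) follows. ∎

### A.6. Proof of Theorem 1

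Equations (17) and (18), with $V_T\le\kappa s/n_T$, give the second entry of the minimum in (6). Equations (15) and (18) give the first entry with an additional term $\eta_D^2/m_T$. Since $s\le m_T$ and a minimum is at most a geometric mean,

$$
\frac{x^2}{m_T}\wedge\frac{s\psi}{n_T}\le x^2\wedge x\sqrt{\frac{\psi}{n_T}}\qquad(x\ge0).
$$

Taking $x=\eta_D$ removes the additional term and proves (6). Taking $x=\eta$ handles the term $\eta_2^2/m_S\le\eta^2/m_T$ and proves (7). ∎

### A.7. Proof of Theorem 2

Suppose first that $\eta^2\ge s^2/(\epsilon n_T)$. By (21) below, $V_T\le(1+\kappa\epsilon)V$. Also $s\tau^2\le\kappa\xi V_T$. Equations (17) and (18) give $|\widehat B-B^0|^2\le(1+C\epsilon)V$.

Now suppose that $\eta^2<s^2/(\epsilon n_T)$. If $N\le\epsilon^{-6}n_T$, the first rule of Lemma A.6 is feasible in (16). Otherwise use the second rule, which is feasible for $\epsilon\le c$. By (16) and (18),

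$$
|\widehat B-B^0|\le\{V/(1-\epsilon)\}^{1/2}+C\mathcal E,
$$

where

$$
\mathcal E^2=\epsilon^{-6}\Big(\frac{s\xi}{N}+\frac{\eta^2}{m_T}+\eta\tau+\tau^2\Big)+\frac{\eta}{\sqrt N}\,\mathbf 1\{N>\epsilon^{-6}n_T\}.
$$

Proposition 1 gives $s/N\le CV$. Since $s/n_T\ge\sqrt\epsilon\,\eta/\sqrt{n_T}$, it also gives at least one of

$$
\eta^2\le CV\qquad\text{and}\qquad \eta/\sqrt{n_T}\le CV/\sqrt\epsilon .
$$

Either implies $\eta^2/s\le CV/\epsilon$. Hence $\epsilon^{-6}(s\xi/N+\eta^2/m_T)\le C\epsilon^2V$.

Under the first alternative, use $s\ge\epsilon^{-4}$ to get

$$
\epsilon^{-6}\eta\tau\le\epsilon^2\eta^2+\epsilon^{-14}\tau^2,\qquad
\eta/\sqrt N\le\epsilon^2(\eta^2+s/N).
$$

Under the second, the two terms of $\mathcal E^2$ that are linear in $\eta$ sum to at most $(\epsilon^{-6}\sqrt\xi+\epsilon^3)\eta/\sqrt{n_T}\le C\epsilon^2V$.

In both cases $\mathcal E^2\le C\epsilon^2V+C\epsilon^{-14}\tau^2$. The inequality $(x+y)^2\le(1+\epsilon)x^2+2y^2/\epsilon$ yields (8). ∎

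## Appendix B. Proof of the minimax lower bound

Fix a pair $(S,\Gamma)$ feasible in (4). Draw the $K$ columns of the parameter independently as follows. The target column is $\mathcal N(0,a^2I)$ on $S$ and zero elsewhere. Independently, the stacked contrast column is $\mathcal N(0,(1-\gamma)^2\Gamma)$.

The variable $|\Delta^\ell|_1$ has mean at most $(1-\gamma)\eta$. It is an $(\eta/\sqrt K)$-Lipschitz function of the underlying standard Gaussian variables. The parameter therefore lies outside $\Theta(s,h)$ with probability at most $Le^{-K\gamma^2/2}$.

Given the data, the columns of $B^0$ on $S$ are independent Gaussian vectors with covariance

$$
\Sigma_a=\big[a^{-2}I+X_S^\top\{I+(1-\gamma)^2\mathcal X\Gamma\mathcal X^\top\}^{-1}X_S\big]^{-1}.
$$

Among Euclidean balls of a given radius, a Gaussian measure gives the most mass to the ball centered at its mean (Anderson, 1955). Apply the lower-tail inequality of Section A.2 with $y=K\gamma^2/4$. The weights are the eigenvalues of $\Sigma_a/K$, each repeated $K$ times, and their Euclidean norm is at most $\operatorname{tr}\Sigma_a/\sqrt K$. For any estimator this gives

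$$
\mathbb P\big\{|\widetilde B-B^0|^2\le(1-\gamma)\operatorname{tr}\Sigma_a\ \big|\ Y\big\}\le e^{-K\gamma^2/4}.
$$

As $a\to\infty$, $\operatorname{tr}\Sigma_a$ tends to $v(S,(1-\gamma)^2\Gamma)\ge(1-\gamma)^2v(S,\Gamma)$. Since $(1-\gamma)^3>1-3\gamma$, the threshold exceeds $(1-3\gamma)v(S,\Gamma)$ for large $a$. Subtract the prior probability of leaving $\Theta(s,h)$, and choose $(S,\Gamma)$ to attain (4). This proves Theorem 3. ∎

## Appendix C. Proof of Proposition 1

**The closed form.** Define

$$
\phi(t)=\Big\{n_T+\frac1{N_S^{-1}+t^2}\Big\}^{-1}
=\frac1N+\Big(\frac1{n_T}-\frac1N\Big)\frac{t^2}{t^2+n_T^{-1}+N_S^{-1}} .
$$

We claim that $V_\circ$ is the maximum of $\sum_{j\le s}\phi(t_j)$ over $t\ge0$ with $\sum_jt_j\le\eta$. After rescaling, we must maximize $\sum_jx_j^2/(1+x_j^2)$ subject to $\sum_jx_j=H$.

For two coordinates with a fixed sum $x+y=b>0$, put $z=1-xy$. Then

$$
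\frac{x^2}{1+x^2}+\frac{y^2}{1+y^2}=2-\frac{b^2+2z}{b^2+z^2}.
$$

The last ratio is a positive affine function divided by a positive strictly convex function. It therefore has no minimum in the interior of the range of $z$. At a maximizer, any two coordinates must satisfy $xy=0$ or $x=y$. So $q$ coordinates equal $H/q$ and the rest vanish, which proves the claim.

The maximum in (3) is at most $H^2\wedge H\wedge s$. The choice $q=(\lceil H\rceil\vee1)\wedge s$ attains this order. Since $N_S\ge N/2$, the stated order of $V_\circ$ follows.

**Lower bounds on $V$.** Suppose that all sources share one contrast, supported on $S$, with covariance $\Gamma_0$. The Woodbury identity gives

$$
v(S,\Gamma)=\operatorname{tr}\big[\{G_T+(G_P^{-1}+\Gamma_0)^{-1}\}^{-1}\big]. \tag{20}
$$

Take $\#S=s$ and $\Gamma_0=\operatorname{diag}(t_j^2)$. Since $G_T\preceq\kappa n_TI$ and $G_P\preceq\kappa N_SI$, we get $v(S,\Gamma)\ge\kappa^{-1}\sum_j\phi(t_j)$. Hence $V\ge V_\circ/\kappa$.

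For $\eta>0$, take instead $\Gamma_0=(\eta/s)^2I$ and a set $S$ attaining $V_T$. Then $(G_P^{-1}+\Gamma_0)^{-1}\preceq\kappa s^2G_T/(n_T\eta^2)$, so

$$
V_T\le\{1+\kappa s^2/(n_T\eta^2)\}\,V . \tag{21}
$$

**Upper bound on $V$.** Fix a feasible pair $(S,\Gamma)$ and put $t_{\ell j}=\Gamma_{\ell j,\ell j}^{1/2}$. By Gauss–Markov, $v(S,\Gamma)$ is at most the risk of any linear unbiased estimator in the random-effects model.

For each source, divide $S^c$ into groups $F_0,F_1,\dots$ of size $s$, in decreasing order of $t_{\ell j}$. Fit that source by least squares on $S\cup F_0$, and fit the target on $S$. Assumption 1 gives $\|(X^\ell_{S\cup F_0})^+X^\ell_{F_i}\|\le\kappa(\kappa-1)$ for $i\ge1$. Also $\sum_{i\ge1}\|(t_\ell)_{F_i}\|\le\eta/\sqrt s$. The omitted groups therefore add to each source fit a vector of root mean square at most $\kappa(\kappa-1)\eta/\sqrt s$.

In coordinate $j\in S$, combine the target fit and the average source fit with weights $a_j$ and $1-a_j$. Apart from the omitted groups, the mean squared error is at most

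$$
\kappa\{a_j^2/n_T+(1-a_j)^2(N_S^{-1}+\bar t_j^{\,2})\}.
$$

Its minimum over $a_j\in[0,1]$ is $\kappa\phi(\bar t_j)$. Thus

$$
\sqrt V\le\sqrt{\kappa V_\circ}+\kappa(\kappa-1)\eta/\sqrt s .
$$

Put $x=n_T\eta^2/s^2$, and note that $V_\circ\ge s\phi(\eta/s)\ge\eta^2/\{s(1+x)\}$. If $(\kappa-1)x\le1$, the last display gives $\sqrt V\le\sqrt{\kappa V_\circ}(1+\kappa\sqrt{\kappa-1})$. Otherwise, target least squares gives

$$
V\le\kappa s/n_T\le\kappa(1+1/x)V_\circ\le\kappa^2V_\circ,
$$

which also implies the stated bound. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 1

### D.1. Reduction to small radii

Since $\log(2L)=o(K)$, Theorem 3 gives the required lower bound. If $\iota/n_T=o(V)$, let $\epsilon$ and $\alpha$ tend to zero slowly enough that Theorem 2 applies and $\epsilon^{-15}\xi/n_T=o(V)$. This gives the upper bound. It covers condition 3, because Proposition 1 implies $n_TV\ge c(n_T\eta^2\wedge1)$.

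By passing to subsequences, it remains to treat $n_TV\to0$ under condition 1 or 2. Proposition 1 then gives $n_T/N\to0$ and $n_T\eta^2\to0$.

In (20), take a set $S$ attaining $V_P$, and let $\Gamma_0$ have a single nonzero entry, equal to $\eta^2$, on its diagonal. With $\Sigma=G_P^{-1}+\Gamma_0$, we have $G_T\preceq\kappa n_T\|\Sigma\|\Sigma^{-1}=o(1)\Sigma^{-1}$. Hence

$$
V\ge(1-o(1))v_0,\qquad v_0:=V_P+\eta^2,\qquad V_P\ge s/(\kappa N_S).
$$

It suffices to construct an estimator with loss at most $(1+o(1))v_0$.

Choose $\epsilon,\alpha\to0$ and an integer $k\to\infty$ so slowly that $\xi\to0$ and $k=o(s)$. Under condition 1, require also $kL\xi=o(s)$. Parts (a) and (b) of Lemma A.1 hold for the constructions below, with the same proof, and we work on that event. All $o(\cdot)$ terms are uniform over $\Theta(s,h)$.

### D.2. An estimator for small radii

We first obtain a linear statistic $\bar Z$ with mean $\bar\mu$ such that

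$$
|\bar\mu-W|^2=o(v_0). \tag{22}
$$

Each row of $\bar\mu$ will have the form $a^\top M$ with $\|a\|^2\le\kappa/N_S$.

*Under condition 1*, use the working sets and fits of Section 3, and take $k_0=s$ in (11). We have

$$
\eta\sqrt{\xi/n_S}=\sqrt{L\xi/s}\;\eta\sqrt{s/N_S}=o(v_0).
$$

So the right side of (11) is $o(v_0)$. This gives $\operatorname{av}|\mu^\ell-B^\ell|^2=o(v_0)$, and hence (22). It also gives $|\bar\mu_{U^c}|^2=o(v_0)$.

*Under condition 2*, replace the two runs by one pooled run that uses the copies of the source run. Take $\Phi=N_S^{-1/2}X^{\rm src}$ with one block of budget $b_T$, and let $P$ keep the source rows. Call the output $U$.

Apply Lemma A.2 with $\theta=\sqrt{N_S}W'$, where $W'=W-\bar\Delta^{>s}$. The residual $R$ has blocks $X^\ell(\bar\Delta^{>s}+D^\ell)$. Since $\bar D=0$, the contribution of the matrices $D^\ell$ to $N_S^{-1/2}\Phi_F^\top R$ is

$$
\operatorname{av}\big[(X^{\ell\top}X^\ell/n_S-I)D^\ell\big]_F .
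$$

Expanding over the rows of $D^\ell$ bounds its norm by $2(\kappa-1)\eta$. Together with (9), this gives

$$
\varrho/\sqrt{N_S}\le2(\kappa-1)\eta+2\kappa\eta/\sqrt s=o(\sqrt{v_0}).
$$

Lemma A.2 now yields $|W'_{U^c}|^2=o(v_0)$. Let $\bar Z$ be the pooled source fit on $U$ from copy $0$. Its mean is $\bar\mu=W_U'+(X_U^{\rm src})^+(X^{\rm src}W'_{U^c}+R)$, which satisfies (22) and vanishes outside $U$.

*Selecting the rows.* Suppose that $T$ indexes the $q$ largest readings of the rows of a matrix $z$, and that the readings underestimate by at most $\lambda$. Then

$$
|z_{T^c}|\le\min_{\#F\le q}|z_{F^c}|+\lambda\sqrt q . \tag{23}
$$

Indeed, pair each $j\in F\setminus T$ with a distinct $j'\in T\setminus F$, and use $|z_j|\le|z_{j'}|+\lambda$ and Minkowski's inequality.

Let $\widehat S\subseteq U$ index the $s+k$ largest readings of $\bar\mu_U$ from copy $2$. In (23), let $F$ contain the support of $B^0$ and the $k$ largest rows of $\bar\Delta$. Then

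$$
|\bar\mu_{\widehat S^c}|\le o(\sqrt{v_0})+2\eta/\sqrt k+C\sqrt{s\xi/N}=o(\sqrt{v_0}).
$$

Consequently,

$$
|\bar\mu_{\widehat S}-W|=o(\sqrt{v_0}),\qquad |\bar\mu_{\widehat S}-B^0|\le\eta+o(\sqrt{v_0}). \tag{24}
$$

*The final fit.* Under condition 2, report $\bar Z_{\widehat S}$. Its bias is bounded by (24). Its variance per response is at most $\kappa(s+k)/\{(1-\epsilon)N_S\}\le(1+o(1))V_P$.

Under condition 1, let $\mathcal J_\ell$ index the $k$ largest readings of $\mu^\ell-\bar\mu_{\widehat S}$ from copy $1$. By (11) and (24), $\operatorname{av}|\mu^\ell-\bar\mu_{\widehat S}-D^\ell|=o(\sqrt{v_0})$. Therefore (9) and (23) give

$$
\operatorname{av}|(\mu^\ell-\bar\mu_{\widehat S})_{\mathcal J_\ell^c}|\le o(\sqrt{v_0})+4\eta/\sqrt k+C\sqrt{k\xi/n_S}=o(\sqrt{v_0}).
$$

Report $\Psi(Z^1,\dots,Z^L)$, constructed with $S=\widehat S$. By Lemma A.5 and (24), its bias is at most $\eta+o(\sqrt{v_0})$. Cauchy interlacing gives $\operatorname{tr}G_P^{-1}\le V_P+\kappa k/N_S$ for the set $\widehat S$. Lemma A.5 then bounds the variance per response by $(1+o(1))V_P$.

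In both cases the conditional mean squared error is at most $(1+o(1))v_0$. The error norm is a Lipschitz function of the standardized noise in copy $0$, with constant at most $C\sqrt{v_0/K}$. Gaussian concentration gives loss at most $(1+o(1))v_0$ with probability tending to one. This proves Theorem 4. ∎

### D.3. Proof of Corollary 1

Choose $m_T=m_S=m$ with $m/s\to\infty$ and $m\log p+\log L=o(n_T)$. The singular value bound of Section 4.1 and a union bound give Assumption 1 with a deterministic $\kappa\to1$, on an event whose probability tends to one. Theorem 4 and Proposition 1 then give the upper bound.

For the lower bound, use the prior of Appendix B with $S=[s]$ and the aligned diagonal covariance that attains $V_\circ$ in Appendix C. This prior does not depend on the designs. On the same event, $v(S,\Gamma)\ge V_\circ/\kappa$, and the convergence of $\operatorname{tr}\Sigma_a$ as $a\to\infty$ is uniform in the designs. Integrating the bound of Appendix B over the designs completes the proof. ∎
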